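# Beyond the Union Bound: A Sharp Anisotropy Exponent for Open-Set Recognition with Incoherent Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

An open-set classifier with $C$ prototypes in $\mathbb R^d$ should rarely accept an input from an unseen class. Sharma and Mourya bound the false-acceptance rate of the distance-ratio score by an exponentially small term plus $C\delta$, where $\delta$ is the spherical-cap discrepancy of the unknown features. We study how far the coefficient $C$ can be lowered when their exponential term is kept unchanged.

For incoherent prototypes we find the optimal exponent. The coefficient can be reduced to $O(C^{\gamma(\theta)+\varepsilon})$, where $\theta$ is the rejection threshold and $\gamma(\theta)\in(1/2,1)$ is given by a ratio of elliptic integrals. A matching construction rules out every smaller exponent.

We also prove a power saving for every balanced equal-norm code. For regular simplices and harmonic codes, the coefficient is bounded independently of $C$ and $d$.

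## 1 Introduction

In open-set recognition, test inputs may belong to classes that were absent from training [2]. A prototype classifier detects them by geometry: it accepts a feature only if one prototype is much closer than the others are on average. The false-acceptance rate (FAR) is the probability that an unknown feature passes this test.

**The known bound.** Suppose that features are normalized and that the law of an unknown feature differs from the uniform law by at most $\delta$ on every spherical cap. For balanced equal-norm prototypes, Sharma and Mourya [1, Theorem 13(iii)] prove

$$
\mathrm{FAR}(\theta)\le \mathcal E+C\delta,\qquad 
\mathcal E:=Ce^{-(d-1)t_C^2/2},\qquad 
t_C:=\frac{1-\theta^2}{1+\theta^2/(C-1)}. \tag{1}
$$

**The remaining gap.** The proof of (1) charges an error $\delta$ to each of $C$ caps, and [1, Section 6.1] identifies this union bound as a source of looseness. The hypothesis, however, constrains all caps at once. *Can one distribution saturate all $C$ errors? If it cannot, what is the correct coefficient of $\delta$?*

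The answer involves the following function. For $0<u<t<1$, put

$$
I_u(z):=\int_u^z\frac{ds}{\sqrt{(s^2-u^2)(1-u^2s^2)}},\qquad 
\Gamma(u,t):=1-\frac{I_u(t)}{2I_u(1)},
$$

and define

$$
t_\theta:=1-\theta^2,\qquad u_\theta:=\sqrt{1-e^{-t_\theta^2}},\qquad \gamma(\theta):=\Gamma(u_\theta,t_\theta).
$$

At the thresholds used in the examples of [1], $\gamma(0.2)\approx0.55$ and $\gamma(0.5)\approx0.74$.

**Our contributions.**

1. **Upper bound for incoherent codes (Section 5).** The term $C\delta$ can be replaced by $O(C^{\gamma(\theta)+\varepsilon}\delta)$, uniformly in $d$ (Theorem 3).
2. **Matching construction (Section 5.1).** For $C\asymp d^a$ with any $a>1$, some incoherent codes require a coefficient of at least $(C/d)^{\gamma(\theta)-\varepsilon}$ (Theorem 4). Thus $\gamma(\theta)$ is the optimal dimension-free exponent (Corollary 5).
3. **A power saving for every code (Section 6).** Without incoherence, the coefficient is still $O(C^{1-c})$ for some $c=c(\theta)>0$ (Theorem 7).
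4. **Frame bounds (Section 7).** The coefficient is at most a constant times the upper frame bound of the code (Theorem 8). It is bounded for both fixed prototype families used in [1] (Corollary 9).

**Paper structure.** Sections 2 and 3 cover related work and the setup. Section 4 develops the tools shared by the upper bounds. Sections 5–7 contain the results, and Section 8 concludes. Appendix A gives the full construction for Theorem 4.

## 2 Related Work

**False acceptance and pseudorandomness.** The closest result is (1), and we know of no earlier improvement under its hypothesis. In the language of pseudorandomness, we ask how well a distribution that fools single halfspaces must fool a union of small caps. Results on fooling polytopes use more structure, such as a particular generator [3] or matched moments [4]. Our use of majorants follows the sandwiching method [5], with Barron's variation with respect to halfspaces [6] as the measure of complexity.

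**Cap discrepancy.** The $L_2$ theory goes back to Stolarsky [7] and Beck [8], and its dependence on dimension is studied in [9]. Lemma 1(ii) adapts the power-series argument of Bilyk and Brauchart [10] to Gaussian halfspaces. Moment estimates of this kind give one half of our test function. The other half is a cutoff that preserves the exponential term.

**Extrapolation and hidden directions.** Truncated Chebyshev expansions are a standard tool for extrapolating analytic functions [11]. Complex analysis also yields sharp exponents in population recovery [12]. Our construction applies extrapolation to distributions that are perturbed along one direction, an idea used for statistical-query lower bounds in [13]. Section 7 uses the classical fact that distinct characteristic functions can agree on an interval [14, Chapter XV].

## 3 Preliminaries

**Notation.** Fix $\theta\in(0,1)$. Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $\mathrm{Cap}(v,b):=\{x\in S^{d-1}:\langle x,v\rangle\ge b\}$ for a unit vector $v$. The constants $K,c>0$ may change from line to line. They depend on $\theta$ and on other parameters declared fixed, but never on $C$, $d$, the code or the unknown distribution.

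**Assumption A1 (Balanced equal-norm code).** We have $C,d\ge2$. The prototypes $v_1,\dots,v_C$ are distinct unit vectors with $\sum_jv_j=0$.

The score is scale invariant, so unit length loses no generality. We write $x_j:=\langle x,v_j\rangle$. The *upper frame bound* is $\Lambda:=\max_{\|x\|=1}\sum_jx_j^2\in[1,C]$.

**Assumption A1′ ($\rho$-incoherent code).** In addition to A1, we have $C\le e^{\rho d}$, and $|\langle v_i,v_j\rangle|\le\rho$ whenever $v_i\ne\pm v_j$.

**Assumption A2 (Reject rule).** The score $U(x)$ is the distance from $x$ to a nearest prototype, divided by the mean distance to the other $C-1$ prototypes. The feature is accepted when $U(x)\le\theta$.

**Assumption A3 (Unknown directions).** The normalized unknown feature has a law $\nu$ on $S^{d-1}$. We set

$$
\mathrm{FAR}(\theta):=\nu\{U\le\theta\},\qquad 
\delta=\delta(\nu):=\sup_{v,b}\,|(\nu-\sigma)(\mathrm{Cap}(v,b))|.
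$$

By complements and monotone limits, the supremum is unchanged if we include open caps or restrict to $b\in[0,1]$. Thus $\delta$ is the least admissible value of the parameter $\delta_{\rm cap}$ in [1]. Assumptions A2 and A3 are in force throughout.

**Caps.** By [1, Theorem 8], every accepted unit vector lies in $\bigcup_j\mathrm{Cap}(v_j,t_C)$. We also use the standard estimate

$$
\sigma\{|\langle x,v\rangle|\ge u\}\le p_d(u):=(1-u^2)^{(d-1)/2}. \tag{2}
$$

The definition of $u_\theta$ gives $u_\theta<t_\theta$. Since $t_C\le t_\theta$, it also gives $Cp_d(u_\theta)\le\mathcal E$.

**Ellipses.** Let $\mathcal D_\beta\subset\mathbb C$ be the open ellipse with foci $\pm1$ and semi-major axis $\cosh\beta$. The Chebyshev polynomials satisfy $T_n(\cosh s)=\cosh ns$, and $|T_n|\le e^{n\beta}$ on $\mathcal D_\beta$.

We use Schwarz's conformal map [15, Chapter VI]. For $0<u<1$, it is

$$
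\Psi(z)=\sin\Big(c_u\int_0^z\frac{ds}{\sqrt{(u^2-s^2)(1-u^2s^2)}}\Big),
$$

where $c_u$ makes the argument of the sine equal to $\pi/2$ at $z=u$. It maps the unit disc conformally onto $\mathcal D_\beta$, with $\beta:=c_uI_u(1)$, and extends analytically across the unit circle. It is odd and increasing on $[-1,1]$, and it maps $[-u,u]$ onto $[-1,1]$. For $u<t<1$,

$$
\Psi(t)=\cosh\alpha,\qquad \alpha:=c_uI_u(t),\qquad \Gamma(u,t)=1-\frac{\alpha}{2\beta}. \tag{3}
$$

Substituting $s=u\cosh w$ in $I_u$ shows that $\Gamma$ is continuous. It also shows that $\gamma(\theta)\to1/2$ as $\theta\to0$ and $\gamma(\theta)\to1$ as $\theta\to1$.

## 4 Majorants and the Cap Seminorm

For a bounded Borel function $F$ on the sphere, let $\|F\|_*$ be the least number such that

$$
\Big|\int F\,d(\nu-\sigma)\Big|\le\|F\|_*\,\delta(\nu)\quad\text{for every probability measure }\nu.
$$

This seminorm obeys the triangle inequality for sums and averages.

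**Lemma 1 (Three test functions).** *The following hold with an absolute constant $K$.*

1. *For $v\in\mathbb R^d$, the seminorm $\|\psi(\langle\cdot,v\rangle)\|_*$ is at most the total variation of $\psi$ on $[-\|v\|,\|v\|]$.*
2. *For a tensor $A$ of order $l\ge1$ with Euclidean norm $\|A\|$, we have $\|\langle A,x^{\otimes l}\rangle\|_*\le Kl\|A\|$.*
3. *If $\psi_1,\psi_2\in C^2(\mathbb R)$ are supported in $[-2,2]$ and $\|v\|,\|v'\|\le1$, then*
$$\|\psi_1(\langle\cdot,v\rangle)\psi_2(\langle\cdot,v'\rangle)\|_*\le K\|\psi_1\|_{C^2}\|\psi_2\|_{C^2}.$$

*Proof.* (i) Write $\psi$ as a difference of monotone functions and integrate over their level sets. These are open or closed caps.

(ii) Let $G\in\mathbb R^d$ and $Z\in\mathbb R$ be independent standard Gaussians, and put $X(x):=\operatorname{sgn}(\langle x,G\rangle+Z/\sqrt l)$. The arcsine law gives

$$
\mathbb E X(x)X(y)=\frac2\pi\arcsin\frac{l\langle x,y\rangle+1}{l+1}=\sum_{i\ge0}b_i\langle x,y\rangle^i,\qquad b_i\ge0.
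$$

For odd $n$, the $n$th Taylor coefficient of $\arcsin$ is at least $cn^{-3/2}$. The term with odd $n\in\{l,l+1\}$ shows that $b_l\ge cn^{-3/2}(l/(l+1))^l\ge cl^{-3/2}$. By (i),

$$
4\delta^2\ge\mathbb E\Big(\int X\,d(\nu-\sigma)\Big)^2=\sum_ib_i\Big\|\int x^{\otimes i}\,d(\nu-\sigma)\Big\|^2.
$$

Keep the term $i=l$ and apply Cauchy–Schwarz.

(iii) Fourier inversion writes the product as an integral of $e^{i\langle x,rv+sv'\rangle}$ against $\hat\psi_1(r)\hat\psi_2(s)$. By (i), this exponential has seminorm at most $4(|r|+|s|)$. Cauchy–Schwarz and Plancherel give $\int(1+|r|)|\hat\psi_i(r)|\,dr\le K\|\psi_i\|_{C^2}$. ∎

Call a bounded Borel function $F\ge0$ a *$t$-majorant* if $F\ge1$ on $\bigcup_j\mathrm{Cap}(v_j,t)$.

**Lemma 2 (Reduction to a majorant).** *Fix $u_\theta<u<t<t_\theta$ and $K_0>0$. Define $\kappa>0$ by $1-u^2=e^{-2\kappa}(1-u_\theta^2)$. Assume A1 and let $C$ be sufficiently large. If a $t$-majorant satisfies*

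$$
\int F\,d\sigma\le K_0\,e^{\kappa(d-1)/2}\,Cp_d(u), \tag{4}
$$

*then $\mathrm{FAR}(\theta)\le\mathcal E+\|F\|_*\delta$.*

*Proof.* We may assume $\mathcal E<1$, so that $C<e^{(d-1)/2}$. For large $C$ we then have $t_C\ge t$ and $K_0\le e^{\kappa(d-1)/2}$. Hence $\int F\,d\sigma\le Cp_d(u_\theta)\le\mathcal E$, and $\mathrm{FAR}(\theta)\le\int F\,d\nu\le\mathcal E+\|F\|_*\delta$. ∎

For bounded $C$, each upper bound below follows from (1) by enlarging $K$. For $\mathcal E\ge1$, it is trivial. In their proofs we therefore assume that $C$ is large and that $C<e^{(d-1)/2}$.

## 5 The Sharp Exponent for Incoherent Codes

**Theorem 3 (Upper bound).** *For every $\varepsilon\in(0,1)$ there are $K,\rho>0$ such that, under A1′,*

$$
\mathrm{FAR}(\theta)\le\mathcal E+KC^{\gamma(\theta)+\varepsilon}\delta .
$$

*Proof.* Fix $u_\theta<u<t<t_\theta$ with $\Gamma(u,t)\le\gamma(\theta)+\varepsilon/3$, and take $\Psi,\alpha,\beta$ from (3). Fix $\xi>0$ with $\xi\log(1/t)\le\varepsilon/3$, and set $\rho:=\min\{e^{-1/\xi},\kappa/4\}$.

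Let $k$ be the least even integer with $k\ge\xi\log C$, and let $n:=\lceil\log C/(4\beta)\rceil$. Define

$$
f(z):=z^k\,T_n(\Psi(z))^2=\sum_{l\ge k}f_lz^l,\qquad g(z):=f(z)\,\mathbf 1\{|z|>u\}.
$$

*The analytic part.* For large $C$, the map $\Psi$ sends the disc $|z|\le1+1/n$ into $\mathcal D_{\beta+K/n}$. Since $k\le Kn$, on this disc we have $|f|\le Ke^{2n\beta}\le K\sqrt C$. Cauchy's estimates give

$$
\sum_ll|f_l|\le K\sqrt C\sum_ll(1+1/n)^{-l}\le Kn^2\sqrt C.
$$

For $l\ge k$ we have $\rho^l\le1/C$, so

$$
\Big\|\sum_jv_j^{\otimes l}\Big\|^2=\sum_{i,j}\langle v_i,v_j\rangle^l\le2C+C^2\rho^l\le3C.
$$

Lemma 1(ii) now gives $\|\sum_jf(x_j)\|_*\le Kn^2C$.

*The cutoff.* On $[-u,u]$, the function $T_n(\Psi)^2$ takes values in $[0,1]$ and has variation $2n$. Thus $f-g$ has variation at most $2n+4$ on $[-1,1]$. By Lemma 1(i) and the preceding bound,

$$
\Big\|\sum_jg(x_j)\Big\|_*\le Kn^2C.
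$$

*The majorant.* On $[-1,1]$ the function $g$ is even and nonnegative, and it increases on $(u,1]$. Moreover,

$$
g(t)=t^k\cosh^2(n\alpha)\ge c\,C^{\alpha/(2\beta)-\varepsilon/3},\qquad g(1)\le K\sqrt C .
$$

Therefore $F:=\sum_jg(x_j)/g(t)$ is a $t$-majorant, and

$$
\|F\|_*\le K(\log C)^2\,C^{\Gamma(u,t)+\varepsilon/3}\le KC^{\gamma(\theta)+\varepsilon}.
$$

By (2), $\int F\,d\sigma\le KC^2p_d(u)$. Since $C\le e^{\rho d}\le e^{\kappa(d-1)/2}$, condition (4) holds, and Lemma 2 applies. ∎

**Interpretation.** Analytic contributions from different prototypes add in quadrature, at cost $\sqrt C$. Their restrictions to $[-u,u]$ must be removed to preserve the exponential term, and those corrections add linearly, at cost $C$. We therefore want the analytic function that is largest at $t$, subject to being of size $\sqrt C$ on the disc and of size $1$ on $[-u,u]$. This is a two-constants problem. Accordingly, $2\gamma(\theta)-1$ is the harmonic measure of the slit $[-u_\theta,u_\theta]$ in the unit disc, seen from $t_\theta$.

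### 5.1 A Matching Construction

**Theorem 4 (Lower bound).** *Fix $a>1$ and $\varepsilon>0$. Let $d$ be sufficiently large and put $C:=2\lceil d^a\rceil$. There are a $K\sqrt{\log d/d}$-incoherent code with $\Lambda\le KC/d$ and a law $\nu$ such that*

$$
\mathrm{FAR}(\theta)>e^{cd}\,\mathcal E+(C/d)^{\gamma(\theta)-\varepsilon}\,\delta .
$$

*Proof sketch.* Take random antipodal prototypes, and add a small mass just inside their acceptance caps. Offset it by a signed measure at heights below $u_\theta$, where $\sigma$ is large enough to absorb the negative part. Chebyshev extrapolation chooses the signed measure so that the two perturbations nearly cancel on a typical cap. Bernstein's inequality then controls all caps simultaneously. The full proof is in Appendix A.

**Corollary 5 (Optimal exponent).** *Consider the exponents $s$ for which there are $K,\rho>0$ such that*

$$
\mathrm{FAR}(\theta)\le\mathcal E+KC^s\delta
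$$

*holds for all $C$, $d$, $\nu$ and all $\rho$-incoherent codes. Their infimum is $\gamma(\theta)$.*

*Proof.* Theorem 3 covers every $s>\gamma(\theta)$. If $s<\gamma(\theta)$, choose $a$ and $\varepsilon$ with $(a-1)(\gamma(\theta)-\varepsilon)>as$. For any $K$ and $\rho$, Theorem 4 gives a counterexample when $d$ is large. ∎

## 6 A Power Saving for Every Code

Clustered prototypes do not add in quadrature. We handle them by removing the directions that they share, using an energy-increment argument.

**Lemma 6 (Cluster decomposition).** *Let $\rho,p\in(0,1)$ and $N:=\lfloor\rho^{-2}\rfloor$. The indices can be partitioned into at most $(N+1)p^{-N}$ groups $J$. Each group has a subspace $H_J$ of dimension at most $N$ and a number $n_J\ge|J|$, with the following properties.*

1. *$\sum_Jn_J\le(N+1)C$.*
2. *For $j\in J$, let $e_j$ be the projection of $v_j$ onto $H_J^\perp$. At most $pn_J$ indices $i\in J$ satisfy $|\langle e_i,e_j\rangle|>\rho$.*

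*Proof.* We build a tree whose nodes carry an index set and a subspace. The root carries all indices and $\{0\}$.

Consider a node with $n$ indices and subspace $H$, and let $e_i$ denote the projections onto $H^\perp$. Suppose that some remaining $j$ has more than $pn$ remaining indices $i$ with $|\langle e_i,e_j\rangle|>\rho$. Move those indices to a new child with subspace $H+\mathbb Re_j$, and repeat. When this is no longer possible, the remaining indices form a group $J$, with $n_J:=n$ and $H_J:=H$. This gives (ii).

A node has fewer than $1/p$ children. Moving to a child lowers $\|e_i\|^2$ by more than $\rho^2$, so the depth is at most $N$. This bounds the dimensions and the number of groups. Nodes of equal depth have disjoint index sets, which gives (i). ∎

**Theorem 7 (Universal power saving).** *There are $K,c>0$ depending only on $\theta$ such that, under A1,*

$$
\mathrm{FAR}(\theta)\le\mathcal E+KC^{1-c}\delta .
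$$

*Proof.* Fix $u_\theta<u<t<t_\theta$ and put $\eta:=(t-u)/2$. Fix a positive integer $b$ with $(u+\eta)^b\le\eta t^b/4$, and set $\rho:=(\eta t^b/2)^2$.

Let $k$ be the least even integer with $k\ge\xi\log C$. We fix $\xi>0$ so small that

$$
\rho^{-kN}\le K\sqrt C,\qquad(\eta t^b)^{-k}\le KC^\kappa. \tag{5}
$$

Apply Lemma 6 with $p:=\rho^k$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-u,u]$ and vanishes outside $[-u-\eta,u+\eta]$. Define

$$
F_1(x):=(\eta t^b)^{-k}\sum_j\langle x,e_j\rangle^k\,x_j^{bk}\,\big(1-\chi(x_j)\big)\ \ge0 .
$$

*Seminorm of $F_1$.* For each group,

$$
\Big\|\sum_{j\in J}e_j^{\otimes k}\otimes v_j^{\otimes bk}\Big\|^2\le\sum_{i,j\in J}|\langle e_i,e_j\rangle|^k\le2n_J^2\rho^k.
$$

By Lemma 1(ii), the polynomial $\sum_j\langle x,e_j\rangle^kx_j^{bk}$ has seminorm at most $KkC(\eta t^b/2)^k$.

For the terms containing $\chi$, multiply $z^k$ by a fixed cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Lemma 1(iii) bounds each such term by

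$$
Kk^42^k(u+\eta)^{bk}\le Kk^4(\eta t^b/2)^k.
$$

Hence $\|F_1\|_*\le Kk^42^{-k}C\le KC^{1-c}$.

*The remaining points.* Suppose $x_j\ge t$ with $j\in J$. If $\langle x,e_j\rangle\ge\eta$, then $F_1(x)\ge1$. Otherwise the projection of $x$ onto $H_J$ has length greater than $t-\eta=u+\eta$. In that case $x\in\mathrm{Cap}(y,u)$ for some $y$ in a fixed $\eta$-net of the unit sphere of $H_J$.

Choose these nets with at most $(3/\eta)^N$ points each. Let $F_2$ be the sum of the indicators of all the resulting caps. By (5), there are at most $K\sqrt C$ of them.

Thus $F:=F_1+F_2$ is a $t$-majorant with $\|F\|_*\le KC^{1-c}$. By (2) and (5), $\int F\,d\sigma\le KC^{1+\kappa}p_d(u)$. Since $C<e^{(d-1)/2}$, condition (4) holds, and Lemma 2 applies. ∎

## 7 Frame Bounds and Practical Corollaries

The preceding bounds depend on the code only through its size and coherence. For well-spread prototypes with $C$ comparable to $d$, a different majorant does much better.

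**Theorem 8 (Frame bound).** *Under A1, $\mathrm{FAR}(\theta)\le\mathcal E+K\Lambda\delta$, where $K$ depends only on $\theta$.*

*Proof.* Fix $u_\theta<u<t'<t<t_\theta$. Fix an even, smooth, compactly supported $g:\mathbb R\to[0,1]$ that vanishes on $[-u,u]$ and equals $1$ on $[t',1]$. Write $g(z)=\int\cos(sz)\,w(s)\,ds$, where $w$ is an even real Schwartz function. Note that $\int w=g(0)=0$.

Let $w_\pm$ be the positive and negative parts of $w$, and set

$$
\psi_\pm(z):=\int(1-\cos sz)\,w_\pm(s)\,ds.
$$

Then $\psi_-=\psi_++g$ and $0\le\psi_+(z)\le Kz^2$. Each $e^{-\psi_\pm/\Lambda}$ is the characteristic function of a compound Poisson law. Take independent variables $\xi_j^\pm$ with these laws, and put $V_\pm:=\sum_j\xi_j^\pm v_j$.

Fix a smooth probability density $\phi$ supported in $[t'/t,1]$. The function $h(z):=\int\cos(rz)\phi(r)\,dr$ is Schwartz, so it has finite variation. Define

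$$
\begin{aligned}
F_0(x)&:=\mathbb E\,h(\langle x,V_+\rangle)-\mathbb E\,h(\langle x,V_-\rangle)\\
&=\int\phi(r)\,e^{-\frac1\Lambda\sum_j\psi_+(rx_j)}\Big(1-e^{-\frac1\Lambda\sum_jg(rx_j)}\Big)\,dr .
\end{aligned}
$$

The first line and Lemma 1(i) give $\|F_0\|_*\le K$. The second line gives

$$
0\le F_0(x)\le\Lambda^{-1}\,\#\{j:|x_j|>u\}.
$$

Since $\sum_jx_j^2\le\Lambda$, the first exponential is at least $e^{-K}$. If $x_j\ge t$, then $g(rx_j)=1$ on the support of $\phi$, so $F_0(x)\ge e^{-K}(1-e^{-1/\Lambda})\ge c/\Lambda$.

Thus $F:=\Lambda F_0/c$ is a $t$-majorant with $\|F\|_*\le K\Lambda$ and $\int F\,d\sigma\le KCp_d(u)$. Apply Lemma 2. ∎

By Theorem 4, $\Lambda$ cannot be replaced here by $\Lambda^s$ with $s<\gamma(\theta)$. Since $\gamma(\theta)\to1$ as $\theta\to1$, no single exponent below $1$ works at all thresholds.

The harmonic code of [1, Section 5.2] is $v_j=v(2\pi j/C)$, where

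$$
v(s):=q^{-1/2}(\cos ls,\sin ls)_{l=1}^q,\qquad q:=\lfloor d/2\rfloor,
$$

with a zero coordinate appended when $d$ is odd.

**Corollary 9 (Simplex and harmonic codes).** *For every regular simplex, and every harmonic code with $C>d$,*

$$
\mathrm{FAR}(\theta)\le\mathcal E+K\delta,
$$

*where $K$ depends only on $\theta$.*

*Proof.* A regular simplex has $\Lambda=C/(C-1)\le2$.

For harmonic codes, orthogonality of characters shows that $M>2q$ equally spaced points on the curve $v$ have frame bound $M/(2q)$. Fix $u_\theta<u<t_1<t<t_\theta$ and an integer $L\ge3$ with $\pi/L\le t-t_1$. Put $M:=Lq$. If $C\le M$, then $\Lambda\le L/2$ and Theorem 8 applies.

Suppose $C>M$. The curve has speed at most $q$, so each prototype is within $\pi/L$ of one of the $M$ equally spaced points. A $t_1$-majorant for those points is therefore a $t$-majorant for the code. The proof of Theorem 8 supplies one with seminorm at most $KL$ and integral at most $KMp_d(u)\le KCp_d(u)$. Apply Lemma 2. ∎

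**Interpretation.** To keep the anisotropy term below a target $\eta$, the bound (1) requires $\delta\le\eta/C$. For these two families, $\delta\le c(\theta)\eta$ suffices, whatever the number of classes.

## 8 Conclusion

At every fixed threshold, the coefficient $C$ in (1) can be lowered by a power of $C$ without changing the exponential term. For incoherent codes the optimal exponent is $\gamma(\theta)$, which is always larger than $1/2$. For simplices and harmonic codes, the coefficient is bounded.

**Limitations and future work.** Over all balanced codes, we show only that the optimal exponent lies in $[\gamma(\theta),1)$. For the random codes of Theorem 4, we place the coefficient between $(C/d)^{\gamma-\varepsilon}$ and $K\min\{C^{\gamma+\varepsilon},C/d\}$, so its exact dependence on $d$ remains open. The distributions in Theorem 4 have exponentially small $\delta$. They limit inequalities of the form (1), but are not meant as models of learned features. We have not optimized the constants.

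## Appendix A: Full Proof of Theorem 4

Fix $0<u<u'<u''<u_\theta$ and $t_\theta<\tau<1$ with $\Gamma(u,\tau)\ge\gamma(\theta)-\varepsilon/2$. Take $\Psi,\alpha,\beta$ from (3), with $\tau$ in place of $t$. Put

$$
M:=C/2,\qquad Q:=C/d,\qquad n:=\Big\lceil\frac{\log Q}{2\beta}\Big\rceil,\qquad W:=Q^{\alpha/(2\beta)}.
$$

Throughout, $d$ is sufficiently large.

**Step 1: An extrapolating measure.** For a continuous function $h$ on $[-1,1]$, its Chebyshev coefficients are

$$
a_i(h):=\frac{2-\mathbf 1\{i=0\}}{\pi}\int_0^\pi h(\cos s)\cos(is)\,ds.
$$

If $h$ is analytic and bounded by $1$ on $\mathcal D_\beta$, then $|a_i(h)|\le2e^{-i\beta}$ [16, Theorem 8.1]. Consequently $h=\sum_ia_i(h)T_i$ throughout $\mathcal D_\beta$.

Define a signed measure $\lambda$ on $[-u,u]$ by

$$
\int f\,d\lambda:=\sum_{i=0}^na_i(f\circ\Psi^{-1})\cosh(i\alpha).
$$

It has total mass $1$ and total variation at most $2\sum_{i\le n}e^{i\alpha}\le KW$.

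Put $r_l:=\tau^l-\int z^l\,d\lambda(z)$. Evaluating the Chebyshev series of $(\Psi^{-1})^l$ at $\Psi(\tau)=\cosh\alpha$ gives

$$
r_0=0,\qquad|r_l|\le2\sum_{i>n}e^{-i(\beta-\alpha)}\le KWQ^{-1/2}\quad\text{for all }l. \tag{6}
$$

**Step 2: Poisson measures.** For $\|y\|\le\tau$, consider the probability measure

$$
P_y(dx):=\frac{1-\|y\|^2}{\|x-y\|^d}\,\sigma(dx).
$$

Let $B$ be a cap, with spherical-harmonic expansion $\mathbf 1_B=\sum_lY_l$. The function $y\mapsto P_y(B)$ is the harmonic extension of $\mathbf 1_B$. For a unit vector $v$, it satisfies $P_{zv}(B)=\sum_lz^lY_l(v)$ [17, Chapter 5].

Define

$$
\pi_v:=P_{\tau v}-\int P_{zv}\,d\lambda(z),\qquad\text{so that}\qquad\pi_v(B)=\sum_lr_lY_l(v).
$$

The $Y_l$ are orthogonal and $\sum_l\|Y_l\|_{L^2(\sigma)}^2\le1$. For uniformly random $v$, Step 1 therefore gives

$$
\mathbb E\,\pi_v(B)=0,\qquad\mathbb E\,\pi_v(B)^2\le KW^2/Q,\qquad|\pi_v(B)|\le KW. \tag{7}
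$$

We need two more properties. Write $w=\langle x,v\rangle$, so that $\|x-zv\|^2=1-w^2+(w-z)^2$. First,

$$
\frac{dP_{zv}}{d\sigma}\le(1-u'^2)^{-d/2}\quad\text{on }\{|w|\le u'\}. \tag{8}
$$

Second, the density of $w$ under $\sigma$ is at most $\sqrt d\,(1-w^2)^{(d-3)/2}$. Its density under $P_{zv}$ is therefore at most

$$
\sqrt d\,(1-\tau)^{-3}\big(1+(w-z)^2\big)^{-(d-3)/2}.
$$

For each fixed $\eta>0$ it follows that, uniformly in $|z|\le\tau$,

$$
P_{zv}\{|w-z|\ge\eta\}\le e^{-cd}. \tag{9}
$$

**Step 3: A net of caps.** We claim that there is a family $\mathcal N$ of caps, with $\log|\mathcal N|\le Kd\log d$, such that every cap $B$ has some $B'\in\mathcal N$ with

$$
\sup_{\|y\|\le\tau}|P_y(B)-P_y(B')|\le1/C. \tag{10}
$$

The harmonic extension of $\mathbf 1_B$ is bounded by $1$, so its gradient is at most $d/(1-\tau)$ on $\|y\|\le\tau$. Moving the center of a cap by a distance $\eta$ is equivalent to applying a rotation that moves $y$ by at most $\eta$. We may therefore take the centers from a net of mesh $(1-\tau)/(2dC)$.

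Also $P_y\le(1-\tau)^{-d}\sigma$. We may therefore take the heights from a grid of mesh $(1-\tau)^d/(2C\sqrt d)$. Since $C$ is polynomial in $d$, the claimed size bound follows.

**Step 4: The code.** Draw $v_1,\dots,v_M$ independently from $\sigma$, and use the prototypes $\pm v_1,\dots,\pm v_M$. They satisfy A1 almost surely.

By (7) and Bernstein's inequality, for each cap $B$ and each $L>0$,

$$
\Big|\frac1M\sum_{j\le M}\pi_{v_j}(B)\Big|\le KW\Big(\sqrt{\frac L{QM}}+\frac LM\Big)
$$

with probability at least $1-2e^{-L}$. Take $L$ to be a large multiple of $d\log d$, apply a union bound over $\mathcal N$, and use (10). With probability tending to $1$,

$$
\sup_B\Big|\frac1M\sum_{j\le M}\pi_{v_j}(B)\Big|\le\frac{KW\log d}{Q}. \tag{11}
$$

Two further events have probability tending to $1$. By (2) and a union bound, the code is $K\sqrt{\log d/d}$-incoherent. By the operator-norm bound for matrices with independent isotropic sub-Gaussian rows [18, Theorem 4.6.1], $\Lambda\le KC/d$. Fix a code with all three properties.

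**Step 5: The unknown distribution.** For $|z|\le u$, let $P'_{z,v}$ be $P_{zv}$ conditioned on $|\langle x,v\rangle|\le u'$. By (9), conditioning changes the measure of any set by at most $e^{-cd}$. By (8), $P'_{z,v}\le2(1-u'^2)^{-d/2}\sigma$.

Put $m:=(1-u''^2)^{d/2}$ and

$$
\nu:=\sigma+\frac mM\sum_{j\le M}\Big(P_{\tau v_j}-\int P'_{z,v_j}\,d\lambda(z)\Big).
$$

This measure has total mass $1$. The terms involving $\lambda$ together have density at most $KmW(1-u'^2)^{-d/2}$ in absolute value. This is below $1$, because $u''>u'$ and $W$ is polynomial in $d$. Hence $\nu$ is a probability measure, and

$$
\nu\ge\frac mM\sum_{j\le M}P_{\tau v_j}. \tag{12}
$$

Since $W/Q=Q^{-\Gamma(u,\tau)}$, estimate (11) gives

$$
\delta\le KmW\Big(\frac{\log d}Q+e^{-cd}\Big)\le Km\,Q^{-\gamma(\theta)+\varepsilon/2}\log d. \tag{13}
$$

**Step 6: The added mass is accepted.** On $[-1,1]$ we have $\sqrt{1-w}\ge1-w/2-w^2/2$. By balance, every unit vector $x$ therefore satisfies

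$$
\frac1C\sum_{j\le C}\|x-v_j\|\ge\sqrt2\Big(1-\frac\Lambda{2C}\Big)\ge\sqrt2\Big(1-\frac Kd\Big).
$$

Removing a nearest prototype cannot lower this mean.

Put $\tau':=(\tau+t_\theta)/2$, so that $1-\tau'<\theta^2$. If $x_j\ge\tau'$ for some $j$, then

$$
U(x)\le\frac{\sqrt{1-\tau'}}{1-K/d}\le\theta.
$$

By (9) and (12), $\mathrm{FAR}(\theta)\ge m/2$.

Finally, $\mathcal E=(1-u_\theta^2)^{d/2}e^{o(d)}$. Since $u''<u_\theta$, we have $e^{cd}\mathcal E=o(m)$ for some $c>0$. By (13), $Q^{\gamma(\theta)-\varepsilon}\delta=o(m)$ as well. The sum of these two terms is less than $m/2$ for large $d$. ∎
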